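# Normalization Breaks a Curse of Dimensionality for Radial Basis Function Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper shows that normalization can change the rate of convergence of radial basis function networks. Suppose the response is bounded and the regression function is a maximum of $p$-smooth functions of $d^*<d$ bounded linear features. Penalized least squares over normalized networks then attains the rate $(\log n/n)^{2p/(2p+d^*)}$, for $p\le2$ with the Gaussian kernel and for $p\le1$ with the Epanechnikov kernel. In contrast, there is a regression function of this kind with $d^*=1$ on which every unnormalized network with $k$ nodes and linear output has squared error at least $k^{-4p/(d-1)-o(1)}$ under the uniform design, whatever its kernels, centers, receptive fields and weights. For growing $d$ and a suitable design density, a normalized network of polynomial size cannot be approximated to any nontrivial constant accuracy with $\exp(d^{1-\delta})$ unnormalized nodes, where $\delta>0$ is fixed and arbitrary.**

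***Index Terms*—Curse of dimensionality, empirical risk minimization, lower bounds, nonparametric regression estimation, normalized radial basis function networks, shifted partial derivatives.**

## I. Introduction

Radial basis function (RBF) networks come in two versions. The ordinary network is

$$F(x)=w_0+\sum_{i=1}^k w_iK\big((x-c_i)^TA_i(x-c_i)\big),\tag{1}$$

and the **normalized (NRBF) network**, which goes back to Moody and Darken [15], is

$$f(x)=\frac{\sum_{i=1}^k w_iK\big((x-c_i)^TA_i(x-c_i)\big)}{\sum_{i=1}^k K\big((x-c_i)^TA_i(x-c_i)\big)}\qquad(0/0:=0).\tag{2}$$

Regression estimates of the form (1) are analyzed in [8], [11] and [12]. Xu *et al.* [25] study (2) with centers placed at data points, and Shorten and Murray-Smith [22] discuss the side effects of normalizing. Krzyżak and Schäfer [13] proved consistency of (2) when all parameters are learned. They observed that their conditions admit more nodes than those known for (1), and they left rates of convergence open. This raises the question whether (2) can achieve rates that (1) cannot. We show that it can.

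Let $\mathcal F_k(B)$ be the class of functions (2) on $\mathbb R^d$ satisfying the following conditions.

i) Kernel: $K$ is fixed, and is either the **Gaussian kernel** $e^{-v}$ or a **truncated power kernel** $(1-v)_+^\beta$, $\beta>0$. The case $\beta=1$ is the Epanechnikov kernel.

ii) Centers and receptive fields: the $c_i\in\mathbb R^d$ and the symmetric positive definite matrices $A_i$ are arbitrary.

iii) Weights: $|w_i|\le B$ for all $i$.

Our lower bounds concern a class much larger than (1). Let $\mathcal G(k,r,t)$ consist of all functions

$$F(x)=\sum_{i=1}^k g_i\big(q_{i1}(x),\dots,q_{ir}(x)\big),\tag{3}$$

where the $q_{ij}$ are real polynomials of degree at most $t$, and the $g_i:\mathbb R^r\to\mathbb R$ are Borel functions that are bounded on bounded sets. The terms may be arbitrarily large and may nearly cancel. The class $\mathcal G(k,1,2)$ contains every network (1) with a locally bounded kernel, even if each node learns its own kernel. It also contains perceptrons with one hidden layer and projection pursuit models.

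The statistical setting is as follows. Let $(X,Y)$ take values in $\mathbb R^d\times[-1,1]$, let $\mu$ be the distribution of $X$, and let $m(x)=\mathbf E[Y\mid X=x]$. An estimate $\hat f_n$ is computed from independent copies $(X_1,Y_1),\dots,(X_n,Y_n)$ of $(X,Y)$, and its error is

$$\|\hat f_n-m\|_\mu^2=\int|\hat f_n-m|^2\,d\mu .$$

We write $\lambda$ for the uniform probability measure on $[-1,1]$. A function is **$(p,C)$-smooth** if its partial derivatives of order $\lceil p\rceil-1$ are Hölder continuous with exponent $p-\lceil p\rceil+1$ and constant $C$. For such regression functions the optimal rate is $n^{-2p/(2p+d)}$ (Stone [23]), so fast rates in high dimension require structure. We say that $m$ satisfies a **max-pooling model** if

$$m(x)=\max_{1\le j\le J}m_j(U_jx),\tag{4}$$

where the $U_j$ are unknown $d^*\times d$ matrices, $1\le d^*<d$, $U_jX\in[-1,1]^{d^*}$ almost surely, and the $m_j:\mathbb R^{d^*}\to[-1,1]$ are $(p,C)$-smooth. Models of this type were introduced by Kohler *et al.* [10], who obtained dimension-free rates with deep convolutional networks. See Schmidt-Hieber [19] for deep networks and general compositions. We show that one normalized hidden layer suffices for (4) in the smoothness ranges stated above, and that one unnormalized layer does not.

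The second statement is the harder one. Counting arguments, such as Maiorov's [14] for radial functions, concern whole smoothness classes and do not reach targets described by few parameters. The depth separation theorems in [2]–[4], [18], [24] and [26] treat specific targets, but their shallow networks are sums of ridge functions, i.e., $t=1$ in (3). Indeed, the hard functions of Eldan and Shamir [4], Daniely [3] and Bortolotto *et al.* [2] are functions of one quadratic form, so they belong to $\mathcal G(1,1,2)$. We know of no earlier lower bound of this kind for RBF networks with arbitrary receptive fields and unrestricted weights.

Our main tool is a correlation inequality for the class (3). It is an $L_2$ version of the method of shifted partial derivatives, which Kayal [9] introduced to bound exact representations by sums of powers of polynomials. The closest analytic argument is that of Zhu and Ren [26]. They attach to a function a matrix that has rank one for each ridge function, and compare its trace with its Frobenius norm. We use the same kind of comparison, but nonlinear $q_{ij}$ require a different matrix. In high dimension we combine the inequality with dual polynomials, following the pattern matrix method [20], and with Sherstov's theorem on DNF formulas [21].

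Section II states the results, Section III develops the tools, and Section IV contains the proofs of the theorems.

## II. Estimation Algorithm and Main Results

For $n\ge2$ put $\mathrm{pen}(k)=c_1d^2k\log n/n$, where $c_1$ is a sufficiently large absolute constant. Choose $\hat k\le n$ and $\hat f_n\in\mathcal F_{\hat k}(2)$ so that they minimize

$$\frac1n\sum_{i=1}^n|f(X_i)-Y_i|^2+\mathrm{pen}(k)\qquad\text{over }k\le n,\ f\in\mathcal F_k(2),\tag{5}$$

up to an additive error $1/n$. As usual, the choice is assumed to be measurable. The estimate uses no knowledge of $p$, $C$, $d^*$, $J$ or the $U_j$.

*Theorem 1:* Let $|Y|\le1$.

a) There is an absolute constant $c$ such that, for every $\mu$ and every $k\ge1$,

$$\mathbf E\|\hat f_n-m\|_\mu^2\le2\inf_{f\in\mathcal F_k(2)}\|f-m\|_\mu^2+c\,\frac{d^2k\log n}{n}.$$

b) Let $m$ satisfy (4). Assume $0<p\le2$ for the Gaussian kernel and $0<p\le1$ for a truncated power kernel. Then

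$$\mathbf E\|\hat f_n-m\|_\mu^2\le c(p,C,d^*)\left(\frac{Jd^2\log n}{n}\right)^{2p/(2p+d^*)}.$$

The exponent in b) is optimal, since (4) includes smooth regression in $d^*$ variables. The next theorem shows that unnormalized networks suffer from the dimension already in the simplest instance of (4).

*Theorem 2:* Let $p,C>0$ and $t\in\mathbb N$. There is a $(p,C)$-smooth function $v:\mathbb R\to[0,1]$ such that, for all $1\le r<d$, the function

$$m(x)=\max\{v(x_1),\dots,v(x_d)\}\tag{6}$$

satisfies

$$\inf_{F\in\mathcal G(k,r,t)}\|F-m\|_{\lambda^d}^2\ge c\,k^{-4p/(d-r)}(\log k)^{-2d-4p}\qquad\text{for all }k\ge2,$$

with $c=c(p,C,t,d)>0$.

Together, the two theorems separate the rates of convergence.

*Corollary 1:* Fix $d\ge2$ and $a>0$, and let $p$ be as in Theorem 1 b). Let $X$ be uniform on $[-1,1]^d$, let $|Y|\le1$, and let $m$ be the function (6) for $t=2$. Then the NRBF estimate has expected error $O\big((\log n/n)^{2p/(2p+1)}\big)$. However its parameters are chosen, a network (1) has error at least

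a) $n^{-4ap/(d-1)-o(1)}$, if its kernel is locally bounded and it has at most $n^a$ nodes;

b) $n^{-16ap/(d-1)-o(1)}$, if $d>8p+1$, $|K|\le1$ and $\sum_{i\ge0}|w_i|\le n^a$, with any number of nodes.

For growing dimension and a suitably chosen design, the gap in size is nearly exponential and occurs at constant accuracy.

*Theorem 3:* For every $\delta\in(0,1)$ there is a constant $c$ such that the following hold for all sufficiently large $d$.

a) There are a distribution $\mu$ with a density on $[-1,1]^d$ and a network $f\in\mathcal F_k(1)$ with $k\le d^c$ such that

$$\|F-f\|_\mu\ge1-4/d$$

for all $F\in\mathcal G(k',r,d)$ with $k'\le\exp(d^{1-\delta})$ and $r\le d^{1-\delta}$.

b) For the Gaussian kernel, the same holds on $\mathbb R^{2d+1}$ with a compactly supported design density and a network with $A_1=\dots=A_k=I$, after replacing $4/d$ by $5/d$ and $\mathcal G(k',r,d)$ by $\mathcal G(k',r,\lfloor d/2\rfloor)$.

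Since $|f|\le1$, none of these $F$ is appreciably better than the zero function. Yet by Theorem 1 a), the estimate (5) learns $f$ to any fixed accuracy from a number of observations polynomial in $d$. Part b) shows that the advantage does not depend on elongated receptive fields.

*Examples:* For $p=1$ and $d=101$, Gaussian and Epanechnikov NRBF estimates converge on (6) at the rate $(\log n/n)^{2/3}$. An ordinary RBF estimate with as many nodes as observations cannot converge faster than $n^{-1/25-o(1)}$. In general, it needs at least $n^{(d-1)/(4p+2)-o(1)}$ nodes to match the rate in Corollary 1.

There is no comparable gap in size in the other direction. Take a network (1) with a kernel as in i) and $w_0=0$. Multiply its weights by $M$, add $M$ nodes with weight zero and $A_i\to0$, and normalize. In the limit this reproduces the network with relative error at most $k/M$.

## III. Tools for the Proofs of the Theorems

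### A. Covering Numbers

The covering bounds in [13] depend on a lower bound for the denominator of (2). Our approximating networks have arbitrarily small denominators, so we need a bound without this dependence. We count sign patterns, in the manner of Goldberg and Jerrum [7].

*Lemma 1:* Let $x_1,\dots,x_n\in\mathbb R^d$ and $0<\epsilon\le B$. Then $\mathcal F_k(B)$ can be split into at most $(35nk^3B/\epsilon)^{4d^2k}$ classes such that two members of a class differ by at most $\epsilon$ at every $x_l$.

*Proof:* Write $q_i(x)=(x-c_i)^TA_i(x-c_i)$. Together these polynomials have $W=k(d+1)(d+2)/2$ coefficients. Put $L=\lceil4Bk/\epsilon\rceil$ and consider the statements

$$K(q_i(x_l))\le\tau K(q_j(x_l)),\qquad i,j\le k,\quad l\le n,\quad\tau\in\{0,1/L,\dots,1\}.\tag{7}$$

For the Gaussian kernel, (7) is false if $\tau=0$, and is otherwise decided by the sign of $q_i-q_j+\log\tau$ at $x_l$. For a truncated power kernel it is decided by the signs of $1-q_i$, $1-q_j$ and $1-q_i-\tau^{1/\beta}(1-q_j)$ at $x_l$. Thus the signs of $M\le3nk^2L$ affine functions of the coefficients decide all statements (7).

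The maximal number $S(M,W)$ of sign vectors, zeros included, of $M$ affine functions on $\mathbb R^W$ satisfies $S(M,W)\le S(M-1,W)+2S(M-1,W-1)$. By induction, $S(M,W)\le(2M+1)^W$.

Split $[-B,B]$ into $L$ equal intervals. Put two networks in the same class if they agree on (7) and their corresponding weights lie in the same intervals. There are at most $(7nk^2L)^{W+k}$ classes. Since $L\le5Bk/\epsilon$ and $W+k\le4d^2k$, this gives the stated count.

Now compare two networks of one class at $x_l$. By (7) with $\tau=0$, the same nodes vanish in both. If all vanish, both outputs are zero. Otherwise, by (7) with $\tau=1$, some node $j$ has the largest kernel value in both networks. The two vectors $(K(q_i(x_l))/K(q_j(x_l)))_{i\le k}$ differ by at most $1/L$ in each entry, and each has sum at least $1$. After division by their sums, their $\ell_1$-distance is at most $2k/L$. Hence the outputs differ by at most $2Bk/L+2B/L\le\epsilon$. □

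### B. An Approximation Result

Call a polynomial of degree at most two a **cap** if it is bounded from above and has a singular Hessian. Let $\overline{\mathcal F}_k(B)$ be the closure of $\mathcal F_k(B)$ in $L_2(\mu)$. All its members are bounded by $B$, so it is closed under pointwise limits.

*Lemma 2:* Let $\varphi_1,\dots,\varphi_k$ be caps and let $|w_i|\le B$.

a) For the Gaussian kernel,

$$\frac{\sum_iw_ie^{\varphi_i}}{\sum_ie^{\varphi_i}}\in\overline{\mathcal F}_k(B)\qquad\text{and}\qquad B\tanh\big(\max_i\varphi_i\big)\in\overline{\mathcal F}_{2k}(B).$$

b) For a truncated power kernel, the function $x\mapsto\max\{w_i:\varphi_i(x)>0\}$, with $\max\emptyset:=-B$, belongs to $\overline{\mathcal F}_{k+1}(B)$.

*Proof:* A nonnegative polynomial of degree at most two with singular Hessian has the form $q(x)=(x-c)^TA(x-c)+\gamma$, where $\gamma\ge0$, $A$ is positive semidefinite, and $Az=0$ for some unit vector $z$. The matrix $A+\tau^2I$ and the center $c+\sqrt\gamma\,z/\tau$ give the admissible quadratic

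$$(x-c)^TA(x-c)+\|\tau(x-c)-\sqrt\gamma\,z\|^2,$$

which tends to $q(x)$ as $\tau\to0$. Since $K$ is continuous, a ratio $\sum_iw_iK(q_i)/\sum_iK(q_i)$ formed from such polynomials lies in the closure whenever its denominator is everywhere positive.

For a), take $q_i=\gamma-\varphi_i$ with $\gamma$ large. This proves the first claim. Apply it to the $2k$ caps $(\Lambda\pm1)\varphi_i$, $\Lambda>1$, with weights $\pm B$. The resulting function is

$$B\,\frac{\sum_ie^{\Lambda\varphi_i}\sinh\varphi_i}{\sum_ie^{\Lambda\varphi_i}\cosh\varphi_i},$$

and it tends to $B\tanh(\max_i\varphi_i)$ as $\Lambda\to\infty$.

For b), order the weights increasingly and add $\varphi_0=1$, $w_0=-B$. For small $\tau>0$ the polynomials $q_i=1-\tau^{k+1-i}\varphi_i$ are nonnegative, and $K(q_i)=\tau^{\beta(k+1-i)}(\varphi_i)_+^\beta$. As $\tau\to0$, the ratio at $x$ tends to $w_i$, where $i$ is the largest index with $\varphi_i(x)>0$. □

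The next proof uses the classical approximation of a function by a maximum of paraboloids (cf. [5]).

*Lemma 3:* Under the assumptions of Theorem 1 b), for every $M\in\mathbb N$ there is a $k\le2JM^{d^*}$ with

$$\inf_{f\in\mathcal F_k(2)}\|f-m\|_\mu\le c(p,C,d^*)M^{-p}.$$

*Proof:* Split $[-1,1]^{d^*}$ into $M^{d^*}$ equal cubes, let $z$ range over their centers, and put $\rho=2\sqrt{d^*}/M$. We need only consider $x$ such that every $U_jx$ lies in $[-1,1]^{d^*}$. Each $U_jx$ is then at distance less than $\rho$ from some $z$.

For a truncated power kernel, apply Lemma 2 b) to the caps $\rho^2-\|U_jx-z\|^2$ with weights $m_j(z)$. The resulting function is within $C\rho^p$ of $m$.

For the Gaussian kernel put $u_j=\operatorname{artanh}(m_j/2)$, so that $m(x)=2\tanh(\max_ju_j(U_jx))$. There are a constant $C'=C'(p,C,d^*)>0$ and affine functions $\ell_{j,z}$ with

$$|u_j(y)-\ell_{j,z}(y)|\le C'\|y-z\|^p\qquad(y\in[-1,1]^{d^*}).$$

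For $p\le1$, take the constant $u_j(z)$. For $1<p\le2$, take the first-order Taylor polynomial at $z$. Here $\nabla m_j$ is bounded, because $m_j$ is bounded and $(p,C)$-smooth, and $\operatorname{artanh}(\cdot/2)$ is smooth on $[-1,1]$.

Define

$$\varphi_{j,z}(x)=\ell_{j,z}(U_jx)-C'\rho^{p-2}\|U_jx-z\|^2 .$$

These are caps, since $d^*<d$. The inequality $y^p\le\rho^p+\rho^{p-2}y^2$ for $y\ge0$ gives $\varphi_{j,z}(x)\le u_j(U_jx)+C'\rho^p$ for every $z$. If $\|U_jx-z\|\le\rho$, then also $\varphi_{j,z}(x)\ge u_j(U_jx)-2C'\rho^p$. Hence $2\tanh(\max_{j,z}\varphi_{j,z})$ is within $4C'\rho^p$ of $m$, and Lemma 2 a) applies. □

### C. A Correlation Inequality

Both lower bounds rest on the following lemma. Its right-hand side involves the norm of $F$ only, and not the norms of the terms of $F$.

*Lemma 4:* Let $t\in\mathbb N$ and let $R\ge2$ be a power of two. There are a partition of $[-1,1]$ into $tR^2$ intervals and a function $h:[-1,1]\to\{-1,1\}$, constant on each of them, with $\int h\,d\lambda=0$ and the following property. For all $s,k,r\ge1$ and every $F\in\mathcal G(k,r,t)$ on $\mathbb R^s$,

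$$\left|\int F(x)\prod_{l=1}^sh(x_l)\,\lambda^s(dx)\right|^2\le k\,(sR)^r\left(\frac{2^{11}}R\right)^s\|F\|_{\lambda^s}^2 .\tag{8}$$

*Proof:* We express the correlation as the inner product of a matrix of low rank with a matrix of small operator norm.

1) *The function $h$:* The Rudin–Shapiro signs $\varepsilon_0,\dots,\varepsilon_{R-1}\in\{-1,1\}$ satisfy $|\sum_j\varepsilon_jz^j|^2\le2R$ for $|z|=1$ (see [17]). Let $\eta$ be the odd $2\pi$-periodic function equal to $\varepsilon_j$ on $(\pi j/R,\pi(j+1)/R)$, $0\le j<R$. Its Fourier coefficients satisfy

$$|\hat\eta(a)|\le\frac1\pi\Big|\sum_j\varepsilon_je^{\mathrm i\pi aj/R}\Big|\,\Big|\int_0^{\pi/R}e^{\mathrm ia\theta}d\theta\Big|\le\sqrt{2R}\,\min\Big\{\frac1R,\frac1{|a|}\Big\},$$

and therefore

$$|\hat\eta(a)|^2\le\frac{4R}{R^2+a^2}\qquad(a\in\mathbb Z).\tag{9}$$

Put $T=tR$ and define $h(\cos\theta)=\eta(T\theta)$ for $0\le\theta\le\pi$, assigning each breakpoint to an adjacent interval. Then $h$ is constant on each of $TR=tR^2$ intervals. All frequencies of $\eta(T\theta)$ are multiples of $T\ge2$, so $\int h\,d\lambda=\frac14\int_{-\pi}^\pi\eta(T\theta)\sin\theta\,d\theta=0$.

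2) *Passage to the torus:* The image of $\lambda^s$ under $(q_{i1},\dots,q_{ir})$ has compact support, so polynomials are dense in its $L_2$ space. Both sides of (8) are continuous in $F\in L_2(\lambda^s)$. We may therefore assume that the $g_i$ are polynomials.

On the torus $(\mathbb R/2\pi\mathbb Z)^s$, with its uniform probability measure, put

$$u(\theta)=F(\cos\theta_1,\dots,\cos\theta_s)\prod_l\sin\theta_l,\qquad H(\theta)=\prod_l\eta(T\theta_l).$$

Both $uH$ and $u^2$ are even in each variable. The substitution $x_l=\cos\theta_l$ gives

$$\int F\prod_lh(x_l)\,d\lambda^s=\Big(\frac\pi2\Big)^s\langle u,H\rangle,\qquad\|u\|^2\le\Big(\frac2\pi\Big)^s\|F\|_{\lambda^s}^2 .\tag{10}$$

3) *Two matrices:* For $0\le j<R$ and $y\in\mathbb R$ let

$$P_j(y)=R^{-1/2}(R+\mathrm iy)^j(R-\mathrm iy)^{R-1-j},\qquad\omega(y)=(R^2+y^2)^{(R-1)/2}.$$

The derivative of $\log\omega^2$ is at most $1$ in absolute value. Thus

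$$\sum_j|P_j(y)|^2=\omega(y)^2,\qquad\omega(y)^2\le e\,\omega(a)^2\quad\text{if }|y-a|\le1 .\tag{11}$$

For vector indices and arguments, $P_j$, $\omega$ and $\hat\eta$ denote products over the $s$ coordinates. Index rows by $(j,b)$ and columns by $(a,b')$, where $j\in\{0,\dots,R-1\}^s$, $b,b'\in\{0,\dots,T-1\}^s$ and $a\in\mathbb Z^s$. Define

$$\mathsf M_{(j,b),(a,b')}=\frac{P_j\big(a+(b'-b)/T\big)}{\omega(a)}\,\hat u(Ta+b'-b),\qquad
\mathsf Z_{(j,b),(a,b')}=\mathbf 1_{\{b=b'\}}\frac{P_j(a)}{\omega(a)}\,\hat\eta(a).$$

For fixed $b$, the vector $Ta+b'-b$ runs through $\mathbb Z^s$ exactly once. By (11) and Parseval's identity, the Hilbert–Schmidt norm and inner product satisfy

$$\|\mathsf M\|_{HS}^2\le(eT)^s\|u\|^2,\qquad\langle\mathsf M,\mathsf Z\rangle_{HS}=T^s\sum_a\hat u(Ta)\overline{\hat\eta(a)}=T^s\langle u,H\rangle .\tag{12}$$

4) *The rank of $\mathsf M$:* Consider the shifted derivatives

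$$u_{j,b}=e^{\mathrm ib\cdot\theta}\,P_j(-\mathrm i\partial/T)\,u .$$

The entry $\mathsf M_{(j,b),(a,b')}$ equals $\hat u_{j,b}(Ta+b')/\omega(a)$. So the rows of $\mathsf M$ are the images of the $u_{j,b}$ under one linear map, and it suffices to bound the dimension of the span of these functions.

Define the degree of a trigonometric polynomial as the largest $\ell_1$-norm of its frequencies. The $r$ components of $Q_i(\theta)=(q_{i1},\dots,q_{ir})(\cos\theta_1,\dots,\cos\theta_s)$ have degree at most $t$. By the chain and product rules and induction on $|\alpha|$,

$$\partial^\alpha u=\sum_{i=1}^k\ \sum_{|\gamma|\le|\alpha|}(\partial^\gamma g_i)(Q_i)\,V_{i,\gamma,\alpha},$$

where $\gamma\in\mathbb N_0^r$ and the $V_{i,\gamma,\alpha}$ are trigonometric polynomials of degree at most $s+t|\alpha|$. In $u_{j,b}$ only orders $|\alpha|\le s(R-1)$ occur. Hence all $u_{j,b}$ lie in the span of the functions $(\partial^\gamma g_i)(Q_i)\,e^{\mathrm i\xi\cdot\theta}$ with $i\le k$, $|\gamma|\le s(R-1)$, $\xi\in\mathbb Z^s$ and

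$$\|\xi\|_1\le s+ts(R-1)+s(T-1)\le s(2T-1).$$

There are at most $(sR)^r$ such $\gamma$, and at most $2^s\binom{2sT}{s}\le(4eT)^s$ such $\xi$. Therefore

$$\operatorname{rank}\mathsf M\le k\,(sR)^r(4eT)^s .\tag{13}$$

5) *The operator norm of $\mathsf Z$:* The matrix $\mathsf Z$ is the tensor product of an identity matrix and $s$ copies of

$$\mathsf Z_1=\big(P_j(a)\hat\eta(a)/\omega(a)\big)_{0\le j<R,\ a\in\mathbb Z}.$$

For a unit vector $\sigma\in\mathbb C^R$ put

$$W(z)=\sum_j\sigma_jz^j,\qquad\zeta(y)=\frac{R+\mathrm iy}{R-\mathrm iy},\qquad G(y)=\frac{\sqrt R\,W(\zeta(y))}{R-\mathrm iy}.$$

By (9),

$$\|\sigma^T\mathsf Z_1\|^2=\frac1R\sum_a|\hat\eta(a)|^2\,|W(\zeta(a))|^2\le\frac4R\sum_a|G(a)|^2 .$$

We bound the last sum by Gallagher's large sieve argument [6]. As $y$ runs through $\mathbb R$, the point $\zeta(y)$ traverses the unit circle once, with speed $2R/(R^2+y^2)\le2/R$. Hence $\|G\|_{L_2(\mathbb R)}^2=\pi$. Moreover,

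$$G'=\frac{\sqrt R\,W'(\zeta)\,\zeta'+\mathrm iG}{R-\mathrm iy},$$

and the coefficient vector of $W'$ has norm at most $R-1$. The same substitution gives

$$\|G'\|_{L_2(\mathbb R)}\le\sqrt\pi\,\Big(\frac{2(R-1)}R+\frac1R\Big)\le2\sqrt\pi .$$

Every continuously differentiable real function $\phi$ satisfies $\phi(a)\le\int_{a-1/2}^{a+1/2}(\phi+|\phi'|/2)$. Taking $\phi=|G|^2$ and summing over $a$, we obtain $\sum_a|G(a)|^2\le\|G\|^2+\|G\|\,\|G'\|\le3\pi$. Thus

$$\|\mathsf Z\|_{op}^2\le(12\pi/R)^s .\tag{14}$$

6) *Combination:* The trace norm of $\mathsf M$ is at most $(\operatorname{rank}\mathsf M)^{1/2}\|\mathsf M\|_{HS}$, so

$$|\langle\mathsf M,\mathsf Z\rangle_{HS}|^2\le\operatorname{rank}\mathsf M\cdot\|\mathsf M\|_{HS}^2\,\|\mathsf Z\|_{op}^2 .$$

When (12)–(14) are inserted, the powers of $T$ cancel, and we get

$$|\langle u,H\rangle|^2\le k\,(sR)^r(48\pi e^2/R)^s\|u\|^2 .$$

Now (8) follows from (10), since $24\pi^2e^2<2^{11}$. □

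## IV. Proofs of the Theorems

*Proof of Theorem 1:* Put $\Delta(f)=\|f-m\|_\mu^2$ and

$$\Delta_n(f)=\frac1n\sum_{i=1}^n\big(|f(X_i)-Y_i|^2-|m(X_i)-Y_i|^2\big),$$

so that $\mathbf E\Delta_n(f)=\Delta(f)$ for fixed $f$. We use the following case of [8, Theorem 11.4]. If $Y$ and all members of a class $\mathcal F$ are bounded by $2$, then for every $\alpha>0$

$$\mathbf P\big\{\exists f\in\mathcal F:\ \Delta(f)\ge2\Delta_n(f)+\alpha+1/n\big\}\le14\sup_{x_1^n}N_1\Big(\frac1{80n},\mathcal F,x_1^n\Big)e^{-c_2\alpha n}.$$

Here $N_1$ is the empirical $L_1$ covering number and $c_2>0$ is an absolute constant.

For $\mathcal F=\mathcal F_k(2)$ with $k\le n$, Lemma 1 bounds the covering number by $(5600n^5)^{4d^2k}\le n^{72d^2k}$. Let $c_1\ge37/c_2$, take $\alpha=2\,\mathrm{pen}(k)+y$, and sum over $k$. This gives

$$\mathbf P\big\{\Delta(\hat f_n)-2\big(\Delta_n(\hat f_n)+\mathrm{pen}(\hat k)\big)-1/n\ge y\big\}\le14e^{-c_2ny}\qquad(y>0).$$

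Integrate over $y$ and use (5). For all $k\le n$ and $f\in\mathcal F_k(2)$ we obtain

$$\mathbf E\Delta(\hat f_n)\le2\Delta(f)+2\,\mathrm{pen}(k)+(3+14/c_2)/n .$$

This proves a) for $k\le n$. For $k>n$ it is trivial, since $\Delta(\hat f_n)\le9$.

For b), let $\epsilon=Jd^2\log n/n$. The claim is again trivial if $\epsilon\ge1$. Otherwise, a) and Lemma 3 bound the expected error by a constant multiple of $M^{-2p}+\epsilon M^{d^*}$. Take $M=\lceil\epsilon^{-1/(2p+d^*)}\rceil$. □

*Proof of Theorem 2:* We construct a hard function at each scale and then combine the scales.

1) *One scale:* Fix an infinitely differentiable $\chi:\mathbb R\to[0,1]$, supported in $(0,1)$ and equal to $1$ on $[1/4,3/4]$. For $\nu\ge1$ let $R=2^\nu$ and $N_\nu=tR^2$, and take $h$ from Lemma 4.

The set $\{h=1\}$ has length $1$. The partition intervals shorter than $1/(2N_\nu)$ have total length at most $1/2$. Each of the others can be at least half filled with disjoint intervals of length $1/(2N_\nu)$. So $\{h=1\}$ contains disjoint open intervals of that length whose total length is at least $1/4$. Place a rescaled copy of $\chi$ on each of them and call the sum $\chi_\nu$. Then $\chi_\nu$ vanishes where $h=-1$, and $\lambda\{\chi_\nu=1\}\ge1/16$.

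Consider

$$\bar m_\nu(x)=\max_l\chi_\nu(x_l)=\int_0^1\Big(1-\prod_l\mathbf 1_{\{\chi_\nu(x_l)\le y\}}\Big)dy .$$

Since $\int h\,d\lambda=0$, we have $\int h\,\mathbf 1_{\{\chi_\nu\le y\}}d\lambda=-\lambda\{\chi_\nu>y\}$ for $y\ge0$. Consequently,

$$\Big|\int\bar m_\nu\prod_lh(x_l)\,d\lambda^d\Big|=\int_0^1\lambda\{\chi_\nu>y\}^d\,dy\ge16^{-d}=:\kappa .$$

Suppose that

$$k\,(dR)^r(2^{11}/R)^d\le\kappa^2/16 .\tag{15}$$

Let $F\in\mathcal G(k,r,t)$ and $\epsilon=\|F-\bar m_\nu\|_{\lambda^d}$. Then $\|F\|_{\lambda^d}\le1+\epsilon$, and Lemma 4 gives $\kappa\le\epsilon+\kappa(1+\epsilon)/4$. Hence

$$\|F-\bar m_\nu\|_{\lambda^d}\ge\kappa/2 .\tag{16}$$

2) *All scales:* Choose disjoint intervals $I_\nu\subset[-1,1]$ with centers $z_\nu$ and half-lengths $b_\nu=1/(2\nu^2)$. This is possible because $\sum_\nu\nu^{-2}<2$. Put $\rho_\nu=b_\nu/(2N_\nu)$ and

$$v(y)=c_0\sum_{\nu\ge1}\rho_\nu^p\,\chi_\nu\big((y-z_\nu)/b_\nu\big).$$

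This is a sum of bumps $c_0\rho^p\chi((y-y_0)/\rho)$ with disjoint supports. The series and its derivatives up to order $\lceil p\rceil-1$ converge uniformly. The highest of these derivatives has, for each bump, a Hölder constant independent of $\rho$, and the constant for the sum is at most twice as large. So for small $c_0=c_0(p,C)>0$, the function $v$ is $(p,C)$-smooth and takes values in $[0,1]$.

On the cube $I_\nu^d$, the function (6) is a rescaled copy of $c_0\rho_\nu^p\bar m_\nu$. The class $\mathcal G(k,r,t)$ is invariant under affine substitutions and multiplication by constants. Whenever (15) holds, (16) therefore gives

$$\|F-m\|_{\lambda^d}^2\ge b_\nu^d\,c_0^2\rho_\nu^{2p}\kappa^2/4=c\,\nu^{-2d-4p}R^{-4p}$$

for every $F\in\mathcal G(k,r,t)$. Since $r<d$, the smallest $\nu\ge1$ satisfying (15) has $R\le c(d)k^{1/(d-r)}$ and $\nu\le c(d)\log k$. □

*Proof of Corollary 1:* The upper bound is Theorem 1 b) with $d^*=1$ and $J=d$. Part a) is Theorem 2 with $r=1$ and $t=2$.

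For b), Maurey's lemma [1, Lemma 1] states that a convex combination of vectors of norm at most $W$ in a Hilbert space is within $W/\sqrt k$ of a combination of $k$ of them. With $W=n^a$ and $k=\lceil n^{4a}\rceil$, the network is thus within $n^{-a}$ of $\mathcal G(k,1,2)$. By Theorem 2, its distance from $m$ is at least $n^{-8ap/(d-1)-o(1)}-n^{-a}$. The first term dominates, because $d>8p+1$. □

*Proof of Theorem 3:* We compose a Boolean function with $h$, and choose the design from a dual polynomial.

1) *Target and design:* Apply Sherstov's theorem [21, Theorem 1.2] with exponent $1-\delta/2$ and error $1/2-1/d^2$. In $\pm1$ notation it provides constants $w\in\mathbb N$ and $c'>0$, depending only on $\delta$, and for each large $d$ a function $\Phi:\{-1,1\}^d\to\{-1,1\}$ with two properties. First, $\{\Phi=1\}$ is a union of subcubes, each defined by fixing at most $w$ coordinates. Second, no polynomial of degree less than $D=\lceil c'd^{1-\delta/2}\rceil$ approximates $\Phi$ uniformly within $1-2/d^2$.

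By linear programming duality there is a function $\psi:\{-1,1\}^d\to\mathbb R$ with

$$\sum_z|\psi(z)|=1,\qquad\sum_z\psi(z)\Phi(z)\ge1-\frac1d,\qquad\psi_S:=\sum_z\psi(z)\prod_{l\in S}z_l=0\quad\text{if }|S|<D .$$

Take $h$ from Lemma 4 with $t=d$ and $2^{11}d^4\le R<2^{12}d^4$. Under $\lambda^d$, the vector $\mathbf h(x)=(h(x_1),\dots,h(x_d))$ is uniform on $\{-1,1\}^d$. Define

$$f_0=\Phi\circ\mathbf h,\qquad\Psi=2^d\,\psi\circ\mathbf h=\sum_{|S|\ge D}\psi_S\prod_{l\in S}h(x_l),\qquad d\mu=\Big(\big(1-\tfrac1d\big)|\Psi|+\tfrac1d\Big)d\lambda^d .$$

Then $\mu$ is a probability measure, and $\int f_0\Psi\,d\lambda^d\ge1-1/d$.

2) *Unnormalized networks:* Let $F$ be as in a). We claim that

$$\|F-f_0\|_\mu\ge1-3/d .\tag{17}$$

We may assume $\|F-f_0\|_\mu\le1$. Then $\|F\|_\mu\le2$, and so $\|F\|_{\lambda^d}\le2\sqrt d$. Given $S$, fix the coordinates outside $S$, apply Lemma 4 with $s=|S|$, and integrate using the Cauchy–Schwarz inequality. This yields

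$$\Big|\int F\prod_{l\in S}h(x_l)\,d\lambda^d\Big|\le2\sqrt{dk'}\,(dR)^{r/2}d^{-2|S|}.$$

We have $|\psi_S|\le1$, and there are at most $d^s$ sets of size $s$. Therefore

$$\Big|\int F\Psi\,d\lambda^d\Big|\le4\sqrt{dk'}\,(dR)^{r/2}d^{-D}\le\frac1d$$

for large $d$, because $\log k'$ and $r$ are at most $d^{1-\delta}=o(D)$. It follows that

$$\|F-f_0\|_\mu\ge\int|F-f_0|\,d\mu\ge\Big(1-\frac1d\Big)\int(f_0-F)\Psi\,d\lambda^d\ge\Big(1-\frac1d\Big)\Big(1-\frac2d\Big),$$

which proves (17).

3) *The normalized network:* We may assume $w<d$. After splitting subcubes, $\{\Phi=1\}$ is a union of at most $(2d)^w$ subcubes, each fixing exactly $w$ coordinates. Thus $\{f_0=1\}$ is a union of that many sets $\{x:x_S\in V\}$. Here $|S|=w$, and $V\subset[-1,1]^w$ is a union of products of the $N=dR^2$ partition intervals of $h$.

Split $[-1,1]^w$ into cubes of side $\rho$, where $1/\rho\in\mathbb N$. Around the center $z$ of each cube take the open ball of radius $\sqrt w\rho$. For every pair $(S,V)$ keep the balls contained in $V$. Each retained ball defines a cap $\varphi_i(x)=w\rho^2-\|x_S-z\|^2$, and there are at most $(4d/\rho)^w$ of these. Let $E=\{x\in[-1,1]^d:\max_i\varphi_i(x)>0\}$.

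By construction $E\subset\{f_0=1\}$. A point of $\{f_0=1\}\setminus E$ has a coordinate within $2\sqrt w\rho$ of one of the $N+1$ endpoints of the partition. The density of $\mu$ is a function of $\mathbf h$, so each one-dimensional marginal has density at most $2$ with respect to $\lambda$. Hence

$$\mu\big(\{f_0=1\}\setminus E\big)\le4\sqrt w\,d(N+1)\rho\le\frac1{16d^2}$$

for a value of $1/\rho$ that is polynomial in $d$. Then $\|2\cdot\mathbf 1_E-1-f_0\|_\mu\le1/(2d)$.

The function $2\cdot\mathbf 1_E-1$ belongs to $\overline{\mathcal F}_k(1)$ for some $k\le d^c$. For truncated power kernels this is Lemma 2 b). For the Gaussian kernel it follows from Lemma 2 a), since

$$f_\Lambda=\frac{\sum_ie^{\Lambda\varphi_i}-1}{\sum_ie^{\Lambda\varphi_i}+1}\longrightarrow2\cdot\mathbf 1_E-1\qquad\mu\text{-almost everywhere as }\Lambda\to\infty .$$

So some $f\in\mathcal F_k(1)$ satisfies $\|f-f_0\|_\mu\le1/d$. Together with (17), this proves a).

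4) *Spherical receptive fields:* Fix $\Lambda$ with $\|f_\Lambda-f_0\|_\mu\le1/d$, and put

$$\Gamma(x)=(x_1,\dots,x_d,x_1^2,\dots,x_d^2,0)\in\mathbb R^{2d+1}.$$

Every exponent in $f_\Lambda$, including the exponent $0$, has the form $2a_i\cdot\Gamma(x)+b_i$, where the last coordinate of $a_i$ is zero. For a large constant $\gamma$, obtain $c_i$ from $a_i$ by replacing that coordinate with $(\gamma-b_i-\|a_i\|^2)^{1/2}$. Then

$$-\|\Gamma(x)-c_i\|^2=2a_i\cdot\Gamma(x)+b_i-\|\Gamma(x)\|^2-\gamma .$$

The last two terms do not depend on $i$, so they cancel in (2). Hence the Gaussian network $\tilde f$ with centers $c_i$, matrices $A_i=I$ and the weights $\pm1$ of $f_\Lambda$ satisfies $\tilde f\circ\Gamma=f_\Lambda$.

Take as design the distribution of $\Gamma(X)+\tau Z$, where $X\sim\mu$ and $Z$ is independent of $X$ and uniform on $[-1,1]^{2d+1}$. It has a compactly supported density. For small $\tau>0$, uniform continuity gives $|\tilde f(\Gamma(X)+\tau Z)-f_\Lambda(X)|\le1/d$. If $F\in\mathcal G(k',r,\lfloor d/2\rfloor)$, then $x\mapsto F(\Gamma(x)+\tau Z)$ belongs to $\mathcal G(k',r,d)$ for each value of $Z$. Applying (17) conditionally on $Z$, together with the triangle inequality, proves b). □

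## V. Conclusion

For max-pooling models with bounded response, one normalized hidden layer attains the optimal, dimension-free exponent, for smoothness $p\le2$ with the Gaussian kernel and $p\le1$ with truncated power kernels. For an unnormalized layer with $n^a$ nodes, the exponent is at most of order $ap/d$, for every choice of kernels, receptive fields and weights.

Several questions remain open. For $p\le1$ and $r=1$, Jackson's theorem and the representation of polynomials by ridge functions [16] give squared error $O(k^{-2p/(d-1)})$ for (6). The exponent in Theorem 2 is therefore correct within a factor of two in that range, and we have not closed this gap. The lower bounds concern networks with linear output, and do not cover truncation or another nonlinearity applied to the sum. Optimal rates for smoother components, window-type kernels, and efficient computation of (5) are not treated here.
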